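\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\ball}{\mathbb B}
\newcommand{\oO}{\overline\Omega}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{Convergence Rates for Sparse Polynomial Feedback Laws Learned on Finite Training Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error estimates are derived for the polynomial feedback learning problem of Kunisch, V\'asquez-Varas and Walter. No regularity of the value function is assumed. Instead, the data are at least $C^2$, the linearization at the origin is stabilizable, the cost observes the state, and each of the finitely many training points has an optimal trajectory in the computational domain. The learned costs and controls at the training points then converge however the degree, the horizon and the penalty are sent to their limits. For analytic data the error is exponentially small in the degree, and $N$ monomials give the error $\exp(-cN/\log N)$ in every dimension. An example in dimension three shows that the logarithm in this estimate cannot be removed. For $C^s$ data which are analytic near the origin, the hyperbolic cross of order $n$ gives the error $n^{-2s}$ up to logarithms. The constants depend on the problem, including its dimension and training set.
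\end{abstract}

\noindent\textbf{Keywords:} optimal feedback control, sparse polynomials, hyperbolic cross, convergence rates, non-smooth value function.

\section{Introduction}

An optimal feedback law for a nonlinear system is classically obtained from the value function $V$, which solves a Hamilton-Jacobi-Bellman equation. Two obstacles arise: $V$ need not be differentiable, and the effort of approximating it grows quickly with the dimension $d$. Responses to the second obstacle include polynomial Galerkin schemes \cite{KK}, tensor formats \cite{DKK}, sparse regression \cite{AKK} and neural networks \cite{KW}.

Kunisch, V\'asquez-Varas and Walter \cite{KVW} choose a polynomial of degree $n$ whose gradient feedback minimizes the cost on $[0,T]$, averaged over finitely many initial conditions, plus a penalty of weight $\gamma$. Their main result \cite[Theorem 2]{KVW} assumes that $V\in C^{1,1}$. It provides \emph{some} sequence $(n_k,T_k,\gamma_k)$ along which the costs converge to the optimal one and the controls converge weakly. It gives no rate in $n$ and no bound on the number of monomials. For finite horizon problems with a $C^2$ value function, \cite{KV1} bounds the error by the $C^1$ approximation error of $V$ and obtains strongly convergent subsequences of controls. In \cite{KV2,KV3} convergence is extended to value functions that are H\"older continuous with exponent above $1/2$, under a Lyapunov-type condition. That extension concerns averages over an open set of initial conditions. It does not cover a prescribed finite set, and gives no rate in the size of the ansatz space.

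Here we prove a quantitative version of \cite[Theorem 2]{KVW} without assuming any regularity of $V$. In exchange we require $C^2$ data, a stabilizable linearization and an observability inequality, so neither set of hypotheses contains the other. Our estimate holds for all large $n$ and $T$, including $T=\infty$, and all small $\gamma$, with no relation between them. It also covers a constraint of at most $N$ nonzero coefficients. For analytic data this constraint costs $\exp(-cN/\log N)$, and we show that this order is sharp. For comparison, the standard $N$-term rate for an analytic function of $d$ variables is $\exp(-cN^{1/d})$ \cite{ABW}, and $V$ may even have a kink at a training point. The reason for the better rate is that the learning problem only sees finitely many curves. As in \cite[Theorem 2]{KVW}, all statements concern global minimizers and the training points.

Sections \ref{sec:problem} and \ref{sec:poly} describe the control problem and the learning problem. The main results are stated in Section \ref{sec:main}. Nearly optimal sparse polynomials are constructed in Section \ref{sec:approx}, and lower bounds are proved in Section \ref{sec:lower}. The Appendix contains auxiliary estimates and the proofs of the convergence theorems.

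We close with some notation. The Euclidean norm is $|\cdot|$, and $\ball_\delta$ is the closed ball of radius $\delta$ about $0$. For a set $K$ we put $K_\delta=K+\ball_\delta$. The number of nonzero entries of a vector $\theta$ is $|\theta|_0$. Analytic means real analytic. The positive constants $c,C$ may change from line to line. They may depend on the control problem and the training set, but never on the parameters of the learning problem.

\section{Statement of the Problem}\label{sec:problem}

Let $f:\R^d\to\R^d$ and $\ell:\R^d\to[0,\infty)$ be of class $C^s$ for an integer $s\ge2$, with $f(0)=0$ and $\ell(0)=0$. Let $B\in\R^{d\times m}$ and $\beta>0$. For $T\in(0,\infty]$ and $u\in L^2((0,T);\R^m)$ set
\[
J_T(u,y_0)=\int_0^T\Big(\ell(y)+\frac\beta2|u|^2\Big)dt,\qquad y'=f(y)+Bu,\quad y(0)=y_0,
\]
with $J_T=\infty$ if the state blows up. The value function is $V(y_0)=\inf_uJ_\infty(u,y_0)$. The Hamiltonian $H(y,p)=\ell(y)+p\cdot f(y)-\frac1{2\beta}|B^\top p|^2$ generates the system
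\begin{equation}\label{eq:ham}
y'=f(y)-\tfrac1\beta BB^\top p,\qquad p'=-Df(y)^\top p-\nabla\ell(y).
\end{equation}

Fix $\Omega=(-l,l)^d$ and training points $y_0^1,\dots,y_0^I\in\Omega$. We assume the following.
\begin{itemize}
\item[(H1)] Each $y_0^i$ has an optimal control of finite cost whose state remains in $\Omega$.
\item[(H2)] The pair $(Df(0),B)$ is stabilizable.
\item[(H3)] There are $\tau,c_0>0$ such that $J_\tau(u,y_0)\ge c_0|y_0|^2$ for every $y_0$ and $u$ whose state remains in $\oO$ on $[0,\tau]$.
\end{itemize}
Hypothesis (H1) is also made in \cite{KVW}. Hypothesis (H3) holds in particular if $\ell(y)\ge c|y|^2$ on $\oO$, because $|y_0|\le C(\|y\|_{L^2(0,1)}+\|u\|_{L^2(0,1)})$ for states in $\oO$. We write $\bar V=\frac1I\sum_iV(y_0^i)$.

\begin{rem}
These hypotheses allow kinks at training points, even for analytic data. Take $d=2$, $f=0$, $B=\mathrm{Id}$, $e_1=(1,0)$, $y_0=2e_1$ and $\ell(y)=|y|^2(1+e^{b(1-|y-e_1|^2)})$, with $l$ large. If $V$ were differentiable at $y_0$, the initial costate $\nabla V(y_0)$ would be parallel to $e_1$ by symmetry, and \eqref{eq:ham} would keep the optimal state on the axis. For large $b$ it is cheaper to follow the circle $|y-e_1|=1$.
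\end{rem}

\section{Polynomial Learning Problem}\label{sec:poly}

For a multi-index $\alpha$ let $\phi_\alpha(y)=y^\alpha$. The total degree basis and the hyperbolic cross are
\[
\cB_n=\{\phi_\alpha:\textstyle\sum_j\alpha_j\le n\},\qquad
\cS_n=\{\phi_\alpha:\textstyle\prod_j(\alpha_j+1)\le n+1\}.
\]
They satisfy $\cB_k\subset\cS_n\subset\cB_n$ whenever $(k+1)^d\le n+1$.

For $v\in C^2(\oO)$ let $y_i$ be the state starting at $y_0^i$ under the feedback control $u_i=-\frac1\beta B^\top\nabla v(y_i)$. Put
\[
\cJ_T(v)=\frac1I\sum_{i=1}^IJ_T(u_i,y_0^i)
\]
if all $y_i$ remain in $\oO$ up to time $T$, and $\cJ_T(v)=\infty$ otherwise. Let $X$ be a finite set of monomials of degree at least two, and let $v_\theta=\sum_{\phi_\alpha\in X}\theta_\alpha\phi_\alpha$. For $\gamma\in(0,1)$, $r\in[0,1]$ and $3\le N\le\infty$ we consider
\begin{equation}\label{eq:learn}
\min_{|\theta|_0\le N}\ \cJ_T(v_\theta)+P_{\gamma,r}(\theta),\qquad
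P_{\gamma,r}(\theta)=\gamma\Big(\frac{1-r}2|\theta|_2^2+r|\theta|_1\Big).
\end{equation}
The problem of \cite{KVW} is the case $N=\infty$, with $X=\cB_n\setminus\cB_1$ or $X=\cS_n\setminus\cB_1$.

\section{Existence and Convergence}\label{sec:main}

Let $n\ge3$. We distinguish three cases, each with a resolution $\nu$ and an error $\cE$. Terms containing $N$ or $T$ are omitted when that parameter is infinite.
\begin{itemize}
\item[(a)] $f$ and $\ell$ are analytic, and $X\supset\cB_n\setminus\cB_1$. Then
\[
\nu=\min\Big\{n,\frac N{\log N},\log\frac1\gamma\Big\},\qquad \cE=e^{-c\nu}+e^{-cT}.
\]
\item[(b)] $f$ and $\ell$ are $C^s$ and analytic near $0$, and $X\supset\cS_n\setminus\cB_1$. Then
\[
\nu=\min\Big\{\frac n{(\log n)^{d-1}},\frac N{(\log N)^{d-1}},\log\frac1\gamma\Big\},\qquad \cE=\nu^{-2s}+e^{-cT}.
\]
\item[(c)] $f$ and $\ell$ are $C^s$, $X\supset\cB_n\setminus\cB_1$, and $N=\infty$. Then
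\[
\nu=\min\Big\{n,\log\frac1\gamma\Big\},\qquad \cE=\nu^{2-2s}\log\nu+e^{-cT}.
\]
\end{itemize}

\begin{theo}\label{th:cost}
Assume (H1)--(H3) and one of (a), (b), (c). There are $c,C>0$ such that, whenever $\nu\ge C$ and $C\le T\le\infty$, problem \eqref{eq:learn} has a solution. Every solution $\theta$, with closed loop controls $u_i$, satisfies
\[
\max_{1\le i\le I}\big|J_T(u_i,y_0^i)-V(y_0^i)\big|+P_{\gamma,r}(\theta)\le C\cE .
\]
In case (a) the right hand side is at most $C\big(e^{-cn}+e^{-cN/\log N}+\gamma^c+e^{-cT}\big)$.
\end{theo}

Optimal controls need not be unique. We therefore measure the error of the controls and states by
\[
\mathcal D_i=\inf\big\{\|u_i-u^*\|_{L^2(0,T)}+\|y_i-y^*\|_{H^1(0,T)}\big\},
\]
where $u^*$ ranges over the minimizers of $J_\infty(\cdot,y_0^i)$ and $y^*$ is the state of $u^*$.

\begin{theo}\label{th:control}
In the setting of Theorem \ref{th:cost}, $\mathcal D_i\to0$ as $\cE\to0$, uniformly over the solutions of \eqref{eq:learn}. In case (a) there is $\kappa>0$ with $\mathcal D_i\le C\cE^\kappa$. In all three cases $\mathcal D_i\le C\cE^{1/2}$ if, for some $\xi^*\in\R^d$ and all small $h$,
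\begin{equation}\label{eq:prox}
V(y_0^i+h)\ge V(y_0^i)+\xi^*\cdot h-C|h|^2 .
\end{equation}
\end{theo}

\begin{rem}
Condition \eqref{eq:prox} holds if $V\in C^{1,1}(\oO)$, as is assumed in \cite{KVW}. Even without it, case (c) with $s=2$ applies to both bases, since $\cS_n$ eventually contains each $\cB_k$. Hence, under (H1)--(H3), the costs converge and $\mathcal D_i\to0$ along \emph{every} sequence with $n_k\to\infty$, $T_k\to\infty$ and $\gamma_k\to0$.
\end{rem}

Both theorems are proved in the Appendix. They rest on the following approximation result.

\begin{prop}\label{pr:approx}
Assume (H1)--(H3). For every large integer $\nu$ there is a polynomial $v_\theta$ of degree at most $C\nu$, without constant and linear terms and with $|\theta|_1\le e^{C\nu}$, which has the following property, according to the regularity of $f$ and $\ell$.
\begin{itemize}
\item[(a)] $|\theta|_0\le C\nu\log\nu$ and $\cJ_\infty(v_\theta)\le\bar V+e^{-\nu}$.
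\item[(b)] For some $n'\le C\nu(\log\nu)^{d-1}$, the polynomial has at most $n'$ monomials, all in $\cS_{n'}$, and $\cJ_\infty(v_\theta)\le\bar V+C\nu^{-2s}$.
\item[(c)] $\cJ_\infty(v_\theta)\le\bar V+C\nu^{2-2s}\log\nu$.
\end{itemize}
\end{prop}

For analytic data, accuracy $\eps$ is thus reached with $O(\log\frac1\eps\,\log\log\frac1\eps)$ monomials. The next theorem, proved in Section \ref{sec:lower}, is the matching lower bound.

\begin{theo}\label{th:lower}
There is a problem with analytic data, $d=3$, $m=1$ and $I=1$, satisfying (H1)--(H3), with the following property. For infinitely many $N$, every polynomial $v$ with at most $N$ monomials and degree at most $e^{cN/\log N}$ satisfies
\[
\cJ_\infty(v)\ge\bar V+e^{-CN/\log N}.
\]
\end{theo}

No bound on the coefficients is imposed here. Taking $n=N$, $T=\infty$ and $\gamma\le e^{-N}$ shows that $N/\log N$ in case (a) cannot be replaced by a function of faster growth.

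\section{Approximation Along the Training Trajectories}\label{sec:approx}

We use Lemmas \ref{le:local} and \ref{le:decay} of the Appendix, which do not depend on this section. They provide an ellipsoid $U$ about $0$ on which $V$ is smooth, and show that optimal states in $\oO$ decay exponentially.

Let $(u,y)$ be optimal, with $y$ in $\Omega$, and let $y(S)\in U$. Then $u$ minimizes $J_S+V(y(S))$, which is smooth near $u$. The first order condition gives $u=-\frac1\beta B^\top p$, where $(y,p)$ solves \eqref{eq:ham} and $p(S)=\nabla V(y(S))$. By Lemma \ref{le:local} this solution continues as $(y,\nabla V(y))$ for $t\ge S$. We call $(y,p)$ the \emph{lift} of $y$. It satisfies $H(y,p)=0$, that is,
\begin{equation}\label{eq:energy}
p\cdot y'=-\ell(y)-\tfrac\beta2|u|^2=\tfrac d{dt}V(y).
\end{equation}
The first lemma is a variant of the classical non-crossing property of minimizers, cf.\ \cite{CS}.

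\begin{lemma}\label{le:curves}
There are finitely many pairwise disjoint optimal trajectories in $\Omega\setminus\{0\}$ whose union contains all nonzero training points. Each is injective and has nowhere vanishing velocity.
\end{lemma}

\begin{proof}
Let $y$ be optimal in $\Omega$ with $y(0)\ne0$. If $y$ reached $0$, its lift would vanish at that time, and hence identically. So $y$ avoids $0$. If $y(t_1)=y(t_2)$ with $t_1<t_2$, this loop has zero cost, and repeating it contradicts (H3). If $y'(t)=0$, then \eqref{eq:energy} gives $\ell(y(t))=0$ and $u(t)=0$, whence $f(y(t))=0$. Resting at $y(t)$ again contradicts (H3).

Suppose that two such trajectories meet, say $y(t_1)=\tilde y(t_2)$. The trajectory which follows $y$ to the meeting point and then follows $\tilde y$ is optimal. For large times its lift is a time shift of the lift of $\tilde y$. Backward uniqueness for \eqref{eq:ham} gives $y(t_1-t)=\tilde y(t_2-t)$ for $0\le t\le\min\{t_1,t_2\}$. So the initial point of one trajectory lies on the other.

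Consider finite families of optimal trajectories in $\Omega$ which start at nonzero training points and cover all of them. By (H1) one exists. Choose one with the fewest incidences between trajectories and training points. If two members met, the initial point of one would be covered by the other. We could then restart the former at its next training point, or delete it if there is none. This contradicts minimality.
\end{proof}

Let $K\subset\Omega$ be the union of these trajectories and $\{0\}$. It is compact. The lifts define a map $p:K\to\R^d$ with $p=\nabla V$ on $K\cap U$. We denote by $y_i^*$ the optimal trajectory in $K$ which starts at $y_0^i$.

\begin{lemma}\label{le:loop}
Let $\Lambda,\delta>0$, with $K_\delta\subset\Omega$ and $\ball_\delta\subset U$. There are $\eps_1,C>0$ with the following property. Let $0<\varrho\le\eps_1$, and let $v\in C^2(\oO)$ satisfy
\begin{gather*}
|\nabla^2v|\le\Lambda\ \text{ on }K_\varrho,\qquad
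|\nabla^2v-\nabla^2V|\le\eps_1\ \text{ on }K_\varrho\cap\ball_\delta,\\
\eta:=\max_i\|(\nabla v-p)(y_i^*)\|_{L^2(0,\infty)}\le\eps_1\varrho .
\end{gather*}
Then $\cJ_\infty(v)\le\bar V+C\eta^2$.
\end{lemma}

\begin{proof}
Drop the index $i$, take $\eps_1<\delta/2$, and choose $S$ with $|y^*(t)|\le\delta/2$ for $t\ge S$. The difference $z=y-y^*$ solves
\[
z'=A(t)z-\tfrac1\beta BB^\top(\nabla v-p)(y^*),\qquad z(0)=0,
\]
where $A(t)$ is the mean of $Df-\frac1\beta BB^\top\nabla^2v$ over the segment from $y^*(t)$ to $y(t)$. As long as $|z|\le\varrho$, this segment lies in $K_\varrho$, and for $t\ge S$ also in $\ball_\delta$. For small $\eps_1$, Lemma \ref{le:local}(iii) then gives $\|z\|_{L^\infty}+\|z\|_{L^2}\le C\eta<\varrho$. By continuity this holds on $(0,\infty)$. Thus $y$ remains in $\Omega$, and $\|u-u^*\|_{L^2}\le C\eta$.

Write $p$ for $p(y^*)$. We have $\beta u^*=-B^\top p$ and $B(u-u^*)=z'-f(y)+f(y^*)$. Integrating $p\cdot z'$ by parts and using \eqref{eq:ham}, we find that $J_\infty(u,y_0)-J_\infty(u^*,y_0)$ equals
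\[
\int_0^\infty\Big(\ell(y)-\ell(y^*)-\nabla\ell(y^*)\cdot z+p\cdot\big(f(y)-f(y^*)-Df(y^*)z\big)+\frac\beta2|u-u^*|^2\Big)dt .
\]
The boundary terms vanish because $z(0)=0$ and $p\to0$. The integral is at most $C\eta^2$.
\end{proof}

The next lemma removes the dimension from the rate. It combines Carath\'eodory's theorem with a geometric mesh in time, as in $hp$ approximation \cite{GB}.

\begin{lemma}\label{le:sparse}
Let $f,\ell$ be analytic and let $C_1>0$. Let $\nu$ be a large integer and $\varrho=e^{-\nu/2}$. If $v_\theta$ has degree at most $C_1\nu$ and $|\theta|_1\le e^{C_1\nu}$, there is $\hat\theta$, supported in the support of $\theta$, with
\[
|\hat\theta|_0\le C\nu\log\nu,\qquad|\hat\theta|_1\le|\theta|_1,\qquad\|v_{\hat\theta}-v_\theta\|_{C^2(K_\varrho)}\le Ce^{-\nu}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} There are $\lambda>0$ and $R\ge1$ such that, for every $t\ge0$, each $y_i^*$ extends holomorphically to the disc of radius $\lambda(1+t)$ about $t$, with $|y_i^*|\le R$.

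For bounded $t$ this follows from the analyticity of \eqref{eq:ham}. For large $t$ take $G$ and $M$ from Lemma \ref{le:local}. For small $y\in\mathbb C^d$ and small real $\varphi$,
\[
2\operatorname{Re}\big(\bar y^\top Me^{\mathrm i\varphi}G(y)\big)\le\big(-\cos\varphi+C|\varphi|+C|y|\big)|y|^2\le0 .
\]
Hence, for $S$ large, the solution of $y'=G(y)$ continues and stays small along all rays $S+e^{\mathrm i\varphi}[0,\infty)$ with $|\varphi|$ small. For small $\lambda$ this sector contains the discs with $t\ge2S+1$. We enlarge $R$ so that $\oO\subset\ball_R$.

\emph{Step 2.} Fix an integer $C_2>C_1(1+\log R)$ and put $q=2(C_2+1)$. Choose $C_3$ with $|y_i^*(t)|\le\varrho$ for $t\ge C_3\nu$. Define $t_j$ by $1+t_j=(1+\lambda/e)^j$. Then $O(\log\nu)$ intervals $[t_j,t_{j+1}]$ cover $[0,C_3\nu]$. On $g=v_{\hat\theta}-v_\theta$ we impose, for these $j$, all $i$ and all $\alpha$ of order at most $q+1$, that
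\[
\partial^\alpha g(0)=0\quad\text{and}\quad t\mapsto\partial^\alpha g(y_i^*(t))\ \text{ vanishes to order }(C_2+1)\nu\text{ at }t_j .
\]
These conditions read $\mathcal L\hat\theta=\mathcal L\theta$ for a linear map $\mathcal L$ into $\R^k$, where $k\le C\nu\log\nu$. The vector $\mathcal L\theta$ is a convex combination of the vectors $\pm|\theta|_1\mathcal Le_\alpha$ with $\theta_\alpha\ne0$. By Carath\'eodory's theorem $k+1$ of them suffice. This gives a solution $\hat\theta$ with the first two asserted properties.

\emph{Step 3.} On the complex ball of radius $R$, all derivatives of $g$ of order at most $q+2$ are bounded by
\[
2e^{C_1\nu}(C_1\nu)^{q+2}R^{C_1\nu}\le e^{C_2\nu}
\]
for $\nu$ large. The Schwarz lemma on the discs about the $t_j$ gives $|\partial^\alpha g(y_i^*(t))|\le e^{-\nu}$ for $t\le C_3\nu$ and $\alpha$ of order at most $q+1$. Every point of $K_\varrho$ is within $2\varrho$ of $0$ or of such a point $y_i^*(t)$. Taylor's formula now yields
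\[
\|g\|_{C^2(K_\varrho)}\le Ce^{-\nu}+C\varrho^qe^{C_2\nu}\le Ce^{-\nu}.\qedhere
\]
\end{proof}

We need two standard facts. The first is the simultaneous Jackson theorem \cite{BBL}. If $w\in C^s$ has compact support, then on any fixed compact set there are polynomials $w_\nu$ of degree at most $\nu$ such that the derivatives of $w-w_\nu$ of order $j\le s$ are uniformly $o(\nu^{j-s})$. The second is that a polynomial $v_\theta$ of degree at most $k$ satisfies $|\theta|_1\le C^k\max_{\oO}|v_\theta|$. This follows from Bernstein's growth inequality in each variable and Cauchy's estimates.

\begin{proof}[Proof of Proposition \ref{pr:approx}]
\emph{Step 1: local potentials.} Let $\bar x\in K\setminus\{0\}$. By Lemma \ref{le:curves} some coordinate, say $x_1$, has nonzero derivative along the trajectory through $\bar x$. Near $\bar x$ we write the lift as $(Y(x_1),Q(x_1))$, after extending it slightly backwards if $\bar x$ is an initial point. Solutions of \eqref{eq:ham} are $C^s$ in time, so $Y$ and $Q$ are $C^s$. In case (a) they are analytic. By Lemma \ref{le:curves} and compactness, all points of $K$ near $\bar x$ lie on this arc. Define
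\begin{equation}\label{eq:chart}
w_{Y,Q}(x)=V(\bar x)+\int_{\bar x_1}^{x_1}Q\cdot Y'\,d\sigma+Q(x_1)\cdot\big(x-Y(x_1)\big).
\end{equation}
For arbitrary $C^1$ functions $Y,Q$ one has
\begin{equation}\label{eq:grad}
\nabla w_{Y,Q}(x)=Q(x_1)+\big(Q'(x_1)\cdot(x-Y(x_1))\big)e_1 .
\end{equation}
So $\nabla w_{Y,Q}=p$ on $K$ near $\bar x$, and $w_{Y,Q}=V$ there by \eqref{eq:energy}. At $\bar x=0$ the function $V$ itself has these properties.

By compactness we obtain finitely many open balls $D_0,D_1,\dots$ covering $K$, and $C^s$ functions $w_a$ near the closed doubled balls $2D_a\subset\Omega$, such that
\[
w_a=V,\quad\nabla w_a=p\quad\text{on }K\cap2D_a .
\]
Here $D_0$ is centered at $0$, $2D_0\subset U$ and $w_0=V$. For $a\ge1$ we have $0\notin2D_a$, and $w_a$ has the form \eqref{eq:chart}. Where $w_a$ is analytic, we take the radius so small that its Taylor polynomial of degree $\mu$ has error $O(e^{-\mu})$ in $C^2(2D_a)$.

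Choose $\chi_a\in C_c^\infty(D_a)$, and $\delta>0$ smaller than all radii, such that $\sum_a\chi_a=1$ on $K_{2\delta}$ and $\chi_a=0$ on $\ball_{2\delta}$ for $a\ge1$.

\emph{Step 2: case (c).} The function $w=\sum_a\chi_aw_a$ is $C^s$ and equals $V$ on $\ball_\delta$. It satisfies $\nabla w=p$ on $K$, because the $w_a$ agree there and $\sum_a\nabla\chi_a=0$. Let $v$ be its Jackson polynomial of degree $\nu$ on $\oO$, with the constant and linear terms removed. Then $\nabla^2v\to\nabla^2w$ uniformly, and
\[
|\nabla v(x)-p(x)|\le C\min\{\nu^{1-s},|x|\}\quad\text{on }K .
\]
Since the $y_i^*$ decay exponentially, $\eta^2\le C\nu^{2-2s}\log\nu$. Lemma \ref{le:loop} with $\varrho=\eps_1$ proves (c). The bound on $|\theta|_1$, here and below, follows from the second fact above.

\emph{Step 3: local polynomials in cases (a) and (b).} In case (a) let $\mu=\nu$ and $\zeta=e^{-\nu}$, and let $\tilde w_a$ be the Taylor polynomial of $w_a$ of degree $\mu$. In case (b) let $\mu=\lceil(s+1)\log\nu\rceil$ and $\zeta=\nu^{-s}$, and define $\tilde w_0$ in the same way. For $a\ge1$ put $\tilde w_a=w_{\tilde Y,\tilde Q}$, where $\tilde Y,\tilde Q$ are univariate Jackson polynomials of degree $\nu$ on $[-l,l]$ for compactly supported extensions of $Y,Q$. They have error $O(\nu^{-s})$ and are bounded in $C^2$. By \eqref{eq:grad}, $\tilde w_a$ is bounded in $C^2(\oO)$ and $\nabla\tilde w_a-p=O(\nu^{-s})$ on the arc. Integration along the arc from $\bar x$ gives $\tilde w_a-V=O(\nu^{-s})$ there.

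In both cases, for some $b>0$,
\begin{gather*}
\|\tilde w_a\|_{C^2(\oO)}\le e^{b\mu},\qquad\|\tilde w_a\|_{C^2(2D_a)}\le C,\qquad\|\tilde w_0-V\|_{C^2(2D_0)}\le Ce^{-\mu},\\
|\tilde w_a-V|+|\nabla\tilde w_a-p|\le C\zeta\quad\text{on }K\cap2D_a .
\end{gather*}

\emph{Step 4: a polynomial partition of unity.} Let $\lambda=2(b+1)\mu/\delta^2$. The Gaussian $(\lambda/\pi)^{d/2}e^{-\lambda|x|^2}$ has mass $O(e^{-(b+1)\mu})$ outside $\ball_\delta$. Replace the exponential by its Taylor polynomial of order $C\mu$ in $\lambda|x|^2$. For $C$ large this changes the kernel by $O(e^{-(b+1)\mu})$ on $|x|\le\operatorname{diam}\Omega$.

Let $\tilde\chi_a$ be the convolution of $\chi_a$ with this polynomial kernel. It is a polynomial of degree at most $C\mu$. Letting derivatives fall on $\chi_a$, we see that it is bounded in $C^2(\oO)$. Moreover, with errors $O(e^{-(b+1)\mu})$ in all derivatives of order at most two,
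\[
\tilde\chi_a\approx0\ \text{ on }\oO\setminus2D_a,\qquad
\textstyle\sum_a\tilde\chi_a\approx1\ \text{ on }K_\delta,\qquad
\tilde\chi_a\approx0\ \text{ on }\ball_\delta\ \ (a\ge1).
\]
Set $v=\sum_a\tilde\chi_a\tilde w_a$. At $x\in K_\delta$, the terms with $x\notin2D_a$ are $O(e^{-\mu})$ together with two derivatives. For the other indices, the $\tilde\chi_a$ sum to $1+O(e^{-\mu})$ and their gradients sum to $O(e^{-\mu})$. The product rule gives
\begin{equation}\label{eq:glued}
|\nabla^2v|\le C\ \text{ on }K_\delta,\qquad|\nabla v-p|\le C\zeta\ \text{ on }K,\qquad\|v-V\|_{C^2(\ball_\delta)}\le Ce^{-\mu}.
\end{equation}
The constant and linear terms of $v$ are $O(e^{-\mu})$, so \eqref{eq:glued} persists after we remove them. The degree of $v$ is at most $C\nu$, and $\max_{\oO}|v|\le Ce^{b\mu}$.

\emph{Step 5: case (b).} In every monomial of $v$, one exponent is at most $C\nu$ and the others are at most $C\log\nu$. This gives the assertions on the monomials. On $\ball_\delta$ we have $|\nabla v(x)-\nabla V(x)|\le Ce^{-\mu}|x|$, and each $y_i^*$ spends a finite time outside $\ball_\delta$. Hence $\eta\le C\nu^{-s}$, and Lemma \ref{le:loop} applies with $\varrho=\eps_1$.

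\emph{Step 6: case (a).} Replace $v$ by the polynomial $\hat v$ of Lemma \ref{le:sparse}. By \eqref{eq:glued} it satisfies the two Hessian conditions of Lemma \ref{le:loop} with $\varrho=e^{-\nu/2}$. Since $\nabla\hat v(0)=0$ and $\ball_\varrho\subset K_\varrho$, we have $|\nabla\hat v(x)-p(x)|\le C\min\{e^{-\nu},|x|\}$ on $K$. Thus $\eta^2\le C\nu e^{-2\nu}=o(\varrho^2)$, and Lemma \ref{le:loop} gives $\cJ_\infty(\hat v)\le\bar V+e^{-\nu}$ for large $\nu$.
\end{proof}

\section{Optimality of the Rates}\label{sec:lower}

Theorem \ref{th:lower} is proved by comparing volumes, in the tradition of Vitushkin and Warren \cite{Wa}. Bounds of the following type are known, see \cite{ZK}. We include a proof of the form we need.

\begin{lemma}\label{le:volume}
Let $\Phi:\R^a\to\R^b$, $a<b$, be a polynomial map of degree at most $n$, and let $0<\eta\le1$. The points of $[-1,1]^b$ at maximum-norm distance less than $\eta$ from $\Phi(\R^a)$ form a set of volume at most $(168n)^b\eta^{b-a}$.
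\end{lemma}

\begin{proof}
The projection of $\Phi(\R^a)$ onto any $a+1$ coordinates is a null set. We may therefore translate a cubic grid of mesh $\eta$ so that no face of codimension above $a$ meets $\Phi(\R^a)$.

In each closed grid cube that meets $\Phi(\R^a)\cap[-2,2]^b$, choose a face of least dimension meeting $\Phi(\R^a)$. Let $F$ be its affine hull. The relative boundary of the face misses $\Phi(\R^a)$, so some connected component of $\Phi^{-1}(F)$ is mapped into the relative interior of the face. By Milnor's theorem \cite{Mi}, a subset of $\R^a$ defined by polynomial equations of degree at most $n$ has at most $n(2n-1)^{a-1}\le(2n)^a$ components. There are at most $2^b(7/\eta)^a$ possible $F$, and each face belongs to at most $2^b$ cubes. So there are at most $4^b(14n/\eta)^a$ such cubes. The concentric cubes of side $3\eta$ cover the set in question.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
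\emph{Step 1: a family of problems.} Let $\mathcal H$ be the real Banach space of bounded holomorphic functions on $\{x\in\mathbb C^2:|\operatorname{Im}x|<1\}$ that are real on $\R^2$ and vanish at $0$, with the supremum norm. Let $\mathcal O$ be the set of pairs $h=(h_1,h_2)\in\mathcal H^2$ with $\|h_j\|<1/10$. By Cauchy's estimate, $|\nabla h_j|\le1/10$ on $\R^2$.

Write $y=(x,z)\in\R^2\times\R$ and $\Delta=z-h_1(x)-h_2(x)$. Take $\beta=1$, $l=2$, $y_0=(1,0,h_1(1,0))$ and
\begin{gather*}
x'=Rx,\qquad z'=\nabla h_1(x)\cdot Rx-h_2(x)+u,\qquad R=\begin{pmatrix}-1&-\pi\\ \pi&-1\end{pmatrix},\\
\ell=|x|^2+\tfrac12\Delta^2+\Delta\big(h_2(x)+\nabla h_2(x)\cdot Rx\big).
\end{gather*}
Since $|R|<4$, the last bracket has modulus at most $|x|/2$. Hence $\ell\ge\frac34|x|^2+\frac14\Delta^2\ge c|y|^2$, which gives (H3). Hypothesis (H2) holds because $R$ is Hurwitz and $z$ is controlled directly.

For $W=\frac12(|x|^2+\Delta^2)$ a direct computation gives $\frac d{dt}W+\ell+\frac12u^2=\frac12a^2$, where $a=u+\Delta$. Along a trajectory of finite cost $W$ is integrable, so it tends to $0$ along a sequence of times. It follows that $V=W$. With $\xi=z-h_1(x)$ we obtain, for every control of finite cost,
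\begin{equation}\label{eq:excess}
J_\infty(u,y_0)-V(y_0)=\tfrac12\|a\|_{L^2}^2,\qquad\xi'=-\xi+a,\quad\xi(0)=0,\qquad u-h_2(x)=a-\xi .
\end{equation}
The optimal pair is $z=h_1(x)$, $u=h_2(x)$ along the spiral $x(t)=e^{-t}(\cos\pi t,\sin\pi t)$. So (H1) holds.

\emph{Step 2: independent samples on the spiral.} Let $L$ be a large integer. The number of integer pairs $(j,i)$ with $1\le i\le j$ and $ij\le L$ is
\[
k=\tfrac12L\log L+O(L).
\]
Since $\int_0^1\log|\sin\pi\sigma|\,d\sigma=-\log2$, we can successively choose Leja-type points $\sigma_j\in[0,1)$ with $\prod_{j'<j}|\sin\pi(\sigma_j-\sigma_{j'})|\ge2^{1-j}$. Put
\[
t_{ji}=\sigma_j+i-1,\qquad\lambda_j(x)=x_2\cos\pi\sigma_j-x_1\sin\pi\sigma_j,\qquad\omega(x)=x_1^2+x_2^2,
\]
so that $\lambda_j(x(t))=e^{-t}\sin\pi(t-\sigma_j)$ and $\omega(x(t))=e^{-2t}$. Define
\[
g_{ji}=\frac{\omega}{4+\omega}\prod_{j'<j}\frac{\lambda_{j'}}{4+\omega}\prod_{i'<i}\frac{\omega-e^{-2t_{ji'}}}{4+\omega}.
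\]
On the strip $|4+\omega|\ge3+|\operatorname{Re}x|^2$, so every factor has modulus at most one. Thus $g_{ji}\in\mathcal H$ and $\|g_{ji}\|\le1$. The function $g_{ji}$ vanishes at $x(t_{j'i'})$ whenever $(j',i')$ precedes $(j,i)$ lexicographically, and
\[
|g_{ji}(x(t_{ji}))|\ge5^{-j-i}\,2^{-j}\,e^{-ij-2i^2}\ge e^{-7L}.
\]
Relabel the times as $t_1,\dots,t_k$, and set $E_Lh=\big(h_1(x(t_j)),h_2(x(t_j))\big)_{j\le k}\in\R^{2k}$. Add to $h_1$ and $h_2$ combinations of the $g_{ji}$ with coefficients in $[-\rho/k,\rho/k]$. The evaluation matrix is triangular. Hence $E_L$ maps every closed ball of radius $\rho$ in $\mathcal O$ onto a subset of $[-1,1]^{2k}$ of volume at least $(2\rho e^{-7L}/k)^{2k}$.

\emph{Step 3: samples of sparse feedback laws.} Let $N=\lfloor k/2\rfloor-2$, $n=\lfloor e^L\rfloor$ and $\eta=e^{-40L}$. For each set of $N$ monomials of degree at most $n$, consider the map
\[
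(\theta,b_1,b_2,z_1,\dots,z_k)\mapsto\Big(z_j,\,-\partial_zv_\theta\big((b_1+b_2R)x(t_j),z_j\big)\Big)_{j\le k}.
\]
It is polynomial of degree at most $n$, in at most $3k/2$ variables. Let $\Sigma_L$ be the union of the images of these maps. It does not depend on $h$. There are at most $(n+1)^{3N}\le(2n)^{2k}$ maps. By Lemma \ref{le:volume}, the $\eta$-neighborhood of $\Sigma_L$ in $[-1,1]^{2k}$ has volume at most
\[
(336\,n^2\eta^{1/4})^{2k}\le(336\,e^{-8L})^{2k}.
\]
For fixed $\rho$ and large $L$ this is less than the volume in Step 2. So every ball in $\mathcal O$ meets the open set
\[
\mathcal G_L=\{h\in\mathcal O:\dist_\infty(E_Lh,\Sigma_L)>\eta/2\}
\]
for all large $L$. By Baire's theorem some $h\in\mathcal O$ belongs to infinitely many $\mathcal G_L$. We fix this $h$.

\emph{Step 4: conclusion.} Let $h\in\mathcal G_L$. Suppose that $v$ has at most $N$ monomials and degree at most $n$, and that $\cJ_\infty(v)\le\bar V+\eps$ with $0<\eps\le1$. By \eqref{eq:excess}, $\|a\|_{L^2}^2\le2\eps$ and $|\xi|\le\sqrt\eps$. By averaging there is $t'\in[0,\sqrt\eps]$ with $\sum_ja(t_j+t')^2\le2k\sqrt\eps$.

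The functions $h_1(x(t))$ and $h_2(x(t))$ are $1$-Lipschitz in $t$. So the point $\big(z(t_j+t'),u(t_j+t')\big)_{j\le k}$ is within $4\sqrt k\,\eps^{1/4}$ of $E_Lh$ in the maximum norm. It belongs to $\Sigma_L$, because $e^{t'R}=b_1+b_2R$ for some real $b_1,b_2$. Therefore $4\sqrt k\,\eps^{1/4}>\eta/2$, and $\eps\ge e^{-CL}$. Since $L$ is comparable to $N/\log N$, the theorem follows.
\end{proof}

Scalar examples show that the rates in the degree are also essentially optimal.

\begin{prop}\label{pr:degree}
Let $\eps_n$ be the infimum of $\cJ_\infty-\bar V$ over polynomials of degree at most $n$. There are problems with $d=1$ satisfying (H1)--(H3), with the regularity of the respective case, such that:
\begin{itemize}
\item[(a)] $\eps_n\ge e^{-Cn}$ for infinitely many $n$;
\item[(b)] $\eps_n\ge n^{-2s}(\log n)^{-2}$ for infinitely many $n$;
\item[(c)] $\eps_n\ge cn^{-2\sigma}$ for large $n$, where $\sigma\in(s-1,s)$ is prescribed.
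\end{itemize}
\end{prop}

\begin{proof}
Take $f=0$, $B=\beta=1$, $l=2$, training points $\pm1$ and $\ell=g^2/2$, where $yg(y)\ge cy^2$. Then $V'=g$. Let $v$ have degree at most $n$ and excess $\eps=\cJ_\infty(v)-\bar V\le1$, and put $q=v'$. Both states tend monotonically to $0$. Using $y$ as integration variable, we get
\[
\eps=\frac14\int_{-1}^1\frac{(q-g)^2}{|q|}\,dy,\qquad|q|\le2|g|+\frac{(q-g)^2}{|q|}.
\]
The Cauchy--Schwarz inequality gives $\|q-g\|_{L^1(-1,1)}^2\le C\eps$. The Chebyshev coefficient $b_n(g)=\int_{-1}^1g(y)\sin((n+1)\arccos y)\,dy$ vanishes on polynomials of degree below $n$. Hence $\eps_n\ge c\,b_n(g)^2$.

For (a) take $g=y+y/(1+y^2)$. It is not entire, so $\limsup|b_n(g)|^{1/n}>0$.

For (b), note that $b_n$ has norm at least $cn^{-s}$, for large $n$, on the $C^s$ functions supported in $[\frac13,\frac23]$. By uniform boundedness there is an arbitrarily small such function $g_1$ for which $n^s(\log n)\,b_n(g_1)$ is unbounded. Take $g=y+g_1$.

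For (c) take $g=y+\sign(y)|y|^\sigma$, so that $\ell\in C^s$. The function $\sign(t)|t|^\sigma$ is not smooth, so its Fourier transform does not have compact support. Hence there is a Schwartz function $\psi$ with $\hat\psi=0$ on $[-1,1]$ and $\int\psi(t)\sign(t)|t|^\sigma dt\ne0$. The frequencies of $q(\sin(t/n))$ and $\sin(t/n)$ lie in $[-1,1]$. Dominated convergence therefore gives, for large $n$,
\[
\Big|\int_\R\psi(t)\,(g-q)(\sin(t/n))\,dt\Big|\ge cn^{-\sigma}.
\]
The part $|t|>n$ is $o(n^{-\sigma})$, since $\max_{[-1,1]}|q|\le Cn^2\|q\|_{L^1}\le Cn^2$. By the Cauchy--Schwarz inequality the rest is at most
\[
Cn\int_{-1}^1\frac{|q-g|}{(1+n|y|)^2}\,dy\le Cn\sqrt\eps\,(n^{-2}+\eps)^{1/2}.
\]
As $\sigma>1$, this implies $\eps\ge cn^{-2\sigma}$.
\end{proof}

\begin{rem}
Hypothesis (H3) cannot be dropped from Theorem \ref{th:cost}, even when $V\in C^{1,1}$. For $g=y|y|$ the cost $\ell=y^4/2$ is analytic and $V=|y|^3/3$. The bound $\eps_n\ge c\,b_n(g)^2$ still holds. Since $g$ is not analytic, $\eps_n$ does not decay exponentially.
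\end{rem}

\section{Conclusion}

Under (H1)--(H3), the training error of the polynomial learning problem is governed by the smoothness of the data rather than that of the value function. If the data are analytic near the origin, the dimension enters the $N$-term rate only through constants and logarithms. For analytic data the order $\exp(-cN/\log N)$ in Theorem \ref{th:cost} is sharp. We have not estimated how the constants grow with $d$ and $I$, nor the error outside the training set. Sparsity is imposed here as a constraint, and we do not claim that the $\ell_1$ penalty alone selects equally few monomials.

\appendix
\section*{Appendix}

As long as the state remains in $\oO$, Gronwall's inequality gives
\begin{equation}\label{eq:gronwall}
|y(t')|\le C\big(|y(t)|+\|u\|_{L^2(t,t')}\big)\qquad\text{for }t\le t'\le t+2\tau .
\end{equation}

\begin{lemma}\label{le:local}
There is an open ellipsoid $U=\{y^\top My<\rho_0\}\subset\Omega$ with the following properties.
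\begin{itemize}
\item[(i)] Near $\overline U$ the function $V$ is $C^s$, and analytic if the data are analytic near $0$. It satisfies $\nabla V(0)=0$ and $H(y,\nabla V(y))=0$. With $G=f-\frac1\beta BB^\top\nabla V$ and $A_0=DG(0)$, one has $A_0^\top M+MA_0=-\mathrm{Id}$.
\item[(ii)] For $y_0\in U$ the only optimal state is the solution of $y'=G(y)$. It remains in $U$, and $(y,\nabla V(y))$ solves \eqref{eq:ham}. Every control of finite cost whose state remains in $U$ satisfies
\[
J_\infty(u,y_0)=V(y_0)+\tfrac\beta2\big\|u+\tfrac1\beta B^\top\nabla V(y)\big\|_{L^2}^2 .
\]
\item[(iii)] There is $\eps_0>0$ such that $|DG-A_0|\le\eps_0/2$ on $U$ and the following holds. Let $z'=A(t)z+g$ on $[0,t_1)$, where $t_1\le\infty$. If $|A(t)|\le\Lambda$ for all $t$, and $|A(t)-A_0|\le\eps_0$ for $t\ge S$, then
\[
\|z\|_{L^\infty}+\|z\|_{H^1}\le C(\Lambda,S)\big(|z(0)|+\|g\|_{L^2}\big).
\]
\end{itemize}
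\end{lemma}

\begin{proof}
Applying (H3) with $u=0$ and $y_0\to0$ shows that $(Df(0),\nabla^2\ell(0))$ is observable. Together with (H2), this is the setting of the classical local theory \cite{Lu,vdS}, which gives the following. The origin is a hyperbolic equilibrium of \eqref{eq:ham}. Its local stable manifold is the graph of a gradient $\nabla W$, with $W(0)=0$, $\nabla W(0)=0$ and $H(y,\nabla W)=0$. The field $G=f-\frac1\beta BB^\top\nabla W$ has a Hurwitz derivative $A_0$ at $0$. The manifold is as smooth as the vector field \eqref{eq:ham}, so $W$ is $C^s$, respectively analytic.

Let $M>0$ solve the Lyapunov equation in (i). Choose $\eps_0$ such that $A^\top M+MA\le-\frac12\mathrm{Id}$ whenever $|A-A_0|\le\eps_0$. The estimate in (iii) follows from Gronwall's inequality on $[0,S]$, and by differentiating $z^\top Mz$ afterwards. For small $\rho_0$ we have $|DG-A_0|\le\eps_0/2$ on $U$. Then $U$ is invariant under $y'=G(y)$, and solutions in $U$ tend to $0$.

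It remains to identify $W$ with $V$. In the domain of $W$ every trajectory satisfies
\begin{equation}\label{eq:verify}
\tfrac d{dt}W(y)+\ell(y)+\tfrac\beta2|u|^2=\tfrac\beta2\big|u+\tfrac1\beta B^\top\nabla W(y)\big|^2 .
\end{equation}
In particular $V\le W$ on $U$. Let $\eta$ be small, $|y_0|\le\eta$ and $J_\infty(u,y_0)\le c_0\eta^2$. If $|y(t)|\le\eta$, then \eqref{eq:gronwall} keeps $|y|\le C\eta$ on $[t,t+2\tau]$, and (H3) gives $|y(t+\tau)|\le\eta$. By induction $y$ never leaves the domain of $W$. By (H3), any state of finite cost in $\oO$ tends to $0$. So \eqref{eq:verify} can be integrated over $(0,\infty)$. Shrinking $U$ so that $|y|<\eta$ and $W<c_0\eta^2$ near $\overline U$, we obtain $V=W$ there, and (ii).
\end{proof}

The argument for the next lemma is familiar from model predictive control without terminal constraints, cf.\ \cite{Gr}.

\begin{lemma}\label{le:decay}
Let $V(y_0)<\infty$, $\tau\le T\le\infty$ and $\eps\ge0$. If the state of $u$ remains in $\oO$ and $J_T(u,y_0)\le V(y_0)+\eps$, then $|y(t)|^2\le C(\eps+e^{-ct})$ for all finite $t\le T$. The constants do not depend on $u$, $T$ or $\eps$.
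\end{lemma}

\begin{proof}
Let $R(t)$ be the cost on $[t,T]$ minus $\eps$. By dynamic programming and Lemma \ref{le:local},
\[
R(t)\le\min\{V(y(t)),V(y_0)\}\le C|y(t)|^2 .
\]
If $t+\tau\le T$, then (H3) gives $R(t)\le C_1(R(t)-R(t+\tau))$ with some $C_1>1$. Thus $R(t+\tau)\le(1-1/C_1)R(t)$. Since $R$ is nonincreasing, $R(t)\le Ce^{-ct}$. Using (H3) again,
\[
|y(t)|^2+\|u\|_{L^2(t,t+\tau)}^2\le C(\eps+e^{-ct})\qquad\text{for }t\le T-\tau .
\]
The remaining times are covered by \eqref{eq:gronwall}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cost}]
\emph{Step 1.} Apply Proposition \ref{pr:approx} with $\lfloor c_1\nu\rfloor$ in place of $\nu$. If $c_1$ is small, the resulting polynomial has at most $N$ monomials, all in $X$, by the definition of $\nu$. Its penalty is at most $2\gamma e^{2Cc_1\nu}\le2e^{-\nu/2}$. Since $\cJ_T\le\cJ_\infty$, the infimum in \eqref{eq:learn} is at most $\bar V+C\cE$.

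\emph{Step 2.} Existence follows as in \cite[Theorem 1]{KVW}. The penalty bounds a minimizing sequence, and the constraint $|\theta|_0\le N$ is closed. Along a convergent subsequence the states converge locally uniformly, so their limits remain in $\oO$. By Fatou's lemma the limit is a solution.

\emph{Step 3.} For any solution we claim that
\begin{equation}\label{eq:below}
J_T(u_i,y_0^i)\ge V(y_0^i)-Ce^{-cT}.
\end{equation}
We may assume $T<\infty$ and $J_T(u_i,y_0^i)\le V(y_0^i)$. Lemma \ref{le:decay} with $\eps=0$ gives $|y_i(T)|^2\le Ce^{-cT}$. For large $T$ it follows that $y_i(T)\in U$ and $V(y_i(T))\le Ce^{-cT}$. Now \eqref{eq:below} follows from $V(y_0^i)\le J_T(u_i,y_0^i)+V(y_i(T))$.

The numbers $J_T(u_i,y_0^i)-V(y_0^i)+Ce^{-cT}$ are thus nonnegative. By Step 1, their mean plus $P_{\gamma,r}(\theta)$ is at most $C\cE$. This proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:control}]
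\emph{Step 1.} Drop the index $i$, and let $\cE$ be small. If $T<\infty$, Theorem \ref{th:cost} and Lemma \ref{le:decay} give $|y(T)|^2\le C\cE$, and we continue $u$ optimally beyond $T$. In all cases we obtain a control on $(0,\infty)$ with state in $\oO$ and
\[
J_\infty(u,y_0)\le V(y_0)+\eps,\qquad\eps=C\cE .
\]
Only these properties of $u$ are used below. Fix $\rho>0$ with $\ball_{2\rho}\subset U$. By Lemma \ref{le:decay} there is $S$, independent of $u$, with $|y(t)|\le\rho$ for $t\ge S$.

Let $F(x,\tilde u)$ be $J_S(\tilde u,x)$ plus the value of $V$ at the final state. Then $F(x,\tilde u)\ge V(x)$ and $F(y_0,u)\le V(y_0)+\eps$. The data are $C^2$, the state lies in $\oO$, and $u$ is bounded in $L^2$. So $F$ has a Lipschitz gradient on a ball about $(y_0,u)$ in $\R^d\times L^2(0,S)$, with radius and constant independent of $u$. Let $p$ solve the second equation of \eqref{eq:ham} along $y$, with $p(S)=\nabla V(y(S))$. For small $h$ and $k$,
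\begin{equation}\label{eq:expand}
\begin{split}
V(y_0+h)&\le F(y_0+h,u+k)\\
&\le V(y_0)+\eps+p(0)\cdot h+\langle\beta u+B^\top p,k\rangle+C(|h|^2+\|k\|^2).
\end{split}
\end{equation}
Taking $h=0$ and minimizing over $\|k\|=\sqrt\eps$ gives $\|\beta u+B^\top p\|_{L^2(0,S)}\le C\sqrt\eps$.

\emph{Step 2.} Let $(y^\xi,p^\xi)$ be the solution of \eqref{eq:ham} with initial value $(y_0,\xi)$, and let $u^\xi=-\frac1\beta B^\top p^\xi$. Let $O$ be the open set of $\xi$ for which this solution exists on $[0,S]$ and $y^\xi(S)\in U$. On $O$ define
\[
\Psi(\xi)=F(y_0,u^\xi)-V(y_0)\ge0,\qquad Z=\Psi^{-1}(0).
\]
For $\xi\in Z$ the control $u^\xi$, continued optimally beyond $S$, is optimal. The lift of the trajectory in (H1) shows that $Z\neq\emptyset$.

By Step 1, the uniformly bounded pair $(y,p)$ solves \eqref{eq:ham} up to an $L^2$ error $C\sqrt\eps$. For $\xi=p(0)$, Gronwall's inequality gives
\[
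\|(y,p)-(y^\xi,p^\xi)\|_{L^\infty(0,S)}+\|u-u^\xi\|_{L^2(0,S)}\le C\sqrt\eps .
\]
Hence $\xi$ lies in the fixed compact set
\[
O'=\{\xi:\|(y^\xi,p^\xi)\|_{L^\infty(0,S)}\le C,\ |y^\xi(S)|\le2\rho\}\subset O,
\]
and $\Psi(\xi)\le C\eps$ by \eqref{eq:expand}.

\emph{Step 3.} By compactness, $\dist(\xi,Z)\to0$ as $\eps\to0$, uniformly in $u$. In case (a) the function $\Psi$ is analytic. The {\L}ojasiewicz inequality \cite{BM} then states that $\dist(\cdot,Z)\le C\Psi^\kappa$ on the compact set $O'$, for some $\kappa\in(0,\frac12]$. Thus $\dist(\xi,Z)\le C\eps^\kappa$.

If \eqref{eq:prox} holds, we take $k=0$ and $|h|=\sqrt\eps$ in \eqref{eq:expand} and obtain $|\xi-\xi^*|\le C\sqrt\eps$. Applied to the optimal control from (H1), with $\eps\to0$, this shows that $\xi^*\in Z$. So in this case $\dist(\xi,Z)\le C\sqrt\eps$.

\emph{Step 4.} For small $\eps$ a point of $Z$ nearest to $\xi$ exists, and it lies in a fixed compact neighborhood of $O'$ in $O$. Let $(u^*,y^*)$ be the associated optimal pair. Lipschitz dependence on the initial value in \eqref{eq:ham} gives
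\[
\|u-u^*\|_{L^2(0,S)}+\|y-y^*\|_{H^1(0,S)}\le C\big(\sqrt\eps+\dist(\xi,Z)\big).
\]
On $(S,\infty)$ put $a=u+\frac1\beta B^\top\nabla V(y)$. By Lemma \ref{le:local}(ii),
\[
\tfrac\beta2\|a\|_{L^2(S,\infty)}^2=J_\infty(u,y_0)-F(y_0,u)\le\eps .
\]
Both states remain in the convex set $U$, and $(y-y^*)'=G(y)-G(y^*)+Ba$. Lemma \ref{le:local}(iii) extends the bound for $y-y^*$ to $(0,\infty)$. The bound for the controls extends as well, since $u-u^*=a-\frac1\beta B^\top(\nabla V(y)-\nabla V(y^*))$ on $(S,\infty)$. Together with Step 3 this proves all three assertions.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABW} B. Adcock, S. Brugiapaglia, C. G. Webster. \emph{Sparse Polynomial Approximation of High-Dimensional Functions}. SIAM, 2022.
\bibitem{AKK} B. Azmi, D. Kalise, K. Kunisch. Optimal feedback law recovery by gradient-augmented sparse polynomial regression. \emph{J. Mach. Learn. Res.} 22, 2021.
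\bibitem{BBL} T. Bagby, L. Bos, N. Levenberg. Multivariate simultaneous approximation. \emph{Constr. Approx.} 18, 2002.
\bibitem{BM} E. Bierstone, P. D. Milman. Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES} 67, 1988.
\bibitem{CS} P. Cannarsa, C. Sinestrari. \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}. Birkh\"auser, 2004.
\bibitem{DKK} S. Dolgov, D. Kalise, K. Kunisch. Tensor decomposition methods for high-dimensional Hamilton--Jacobi--Bellman equations. \emph{SIAM J. Sci. Comput.} 43, 2021.
\bibitem{Gr} L. Gr\"une. Analysis and design of unconstrained nonlinear MPC schemes for finite and infinite dimensional systems. \emph{SIAM J. Control Optim.} 48, 2009.
\bibitem{GB} W. Gui, I. Babu\v ska. The $h$, $p$ and $h$-$p$ versions of the finite element method in 1 dimension. \emph{Numer. Math.} 49, 1986.
\bibitem{KK} D. Kalise, K. Kunisch. Polynomial approximation of high-dimensional Hamilton--Jacobi--Bellman equations and applications to feedback control of semilinear parabolic PDEs. \emph{SIAM J. Sci. Comput.} 40, 2018.
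\bibitem{KV1} K. Kunisch, D. V\'asquez-Varas. Optimal polynomial feedback laws for finite horizon control problems. arXiv:2302.09878, 2023.
\bibitem{KV2} K. Kunisch, D. V\'asquez-Varas. Consistent smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions. \emph{J. Differential Equations} 411:438--477, 2024.
\bibitem{KV3} K. Kunisch, D. V\'asquez-Varas. Convergence of machine learning methods for feedback control laws: averaged feedback learning scheme and data driven methods. arXiv:2407.18403, 2024.
\bibitem{KVW} K. Kunisch, D. V\'asquez-Varas, D. Walter. Learning optimal feedback operators and their polynomial approximation. arXiv:2208.14120, 2022.
\bibitem{KW} K. Kunisch, D. Walter. Semiglobal optimal feedback stabilization of autonomous systems via deep neural network approximation. \emph{ESAIM Control Optim. Calc. Var.} 27, 2021.
\bibitem{Lu} D. L. Lukes. Optimal regulation of nonlinear dynamical systems. \emph{SIAM J. Control} 7, 1969.
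\bibitem{Mi} J. Milnor. On the Betti numbers of real varieties. \emph{Proc. Amer. Math. Soc.} 15, 1964.
\bibitem{vdS} A. J. van der Schaft. On a state space approach to nonlinear $H_\infty$ control. \emph{Systems Control Lett.} 16, 1991.
\bibitem{Wa} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133, 1968.
\bibitem{ZK} Y. Zhang, J. Kileel. Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116, 2023.
\end{thebibliography}

\end{document}
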